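# Which Residual Should Be Included? Two-Stage Residual Inclusion with a Discrete Exposure for Survival Data and Competing Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage residual inclusion (2SRI) is a popular way to use an instrumental variable with a survival outcome and a binary exposure, and several kinds of residual are in use. We ask which residual makes the second stage correct when the exposure acts additively on the hazard and the instrument is independent of the unmeasured confounder. If the propensity score is continuously distributed, none does. No finite set of time-fixed regressors, even with arbitrary time-varying coefficients, gives a correct model unless confounding is absent. This extends to exposures with finitely many levels. For discrete instruments we find the least possible number of centred residuals. We also show that every choice of bounded time-fixed residuals gives an inconsistent estimator under some law in which the exposure has no effect. In contrast, one time-dependent residual always represents the hazard exactly. We derive an estimator based on it, with a closed-form asymptotic variance, and extend the results to competing risks.

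***Keywords:*** Additive hazards model; Control function; Instrumental variable; Model compatibility; Unobserved confounding.

## 1 Introduction

An instrumental variable (IV) allows a treatment effect to be estimated when treatment and outcome share unmeasured causes [1]. For survival outcomes the additive hazards model is a convenient setting, because its coefficients are unchanged when an independent frailty is integrated out. Predictor substitution has been developed under this model for right-censored data [2, 3] and for competing risks [4]. When the exposure is binary, 2SRI is usually recommended instead [2, 5]. The first-stage residual is then added to the hazard regression as a stand-in for the confounder.

Ying, Xu and Murphy [6] gave the large-sample theory of 2SRI with a generalized linear first stage. They assume that the confounder is independent of the instrument and the covariates, and also that it equals a multiple of the raw residual plus independent noise. The raw residual of a binary variable is not independent of a relevant instrument, as is well known [7]. One would expect some other residual, or a few of them together, to remove this tension. Pearson, deviance and generalized residuals have been proposed or compared [7, 8]. Tchetgen Tchetgen et al. [2] include the product of the residual and the instrument, which for a non-binary instrument requires a linearity assumption that Martinussen et al. [9] describe as untestable.

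Existing bias analyses treat particular residuals. Cai et al. [10] and Wan et al. [11] derived the bias of logistic and Cox 2SRI under principal stratification. Wan et al. [12] found, under their model for the exposure, that 2SRI is consistent when the effect is null or the outcome model is collapsible. To our knowledge it has not been asked whether *any* choice of residuals can make the second stage correct.

We show that for a discrete exposure and a rich instrument the answer is no, except when there is no confounding to correct. The reason is that IV independence forces a sum of exponentials to equal one at every time, and such an equation has only finitely many solutions in a finite-dimensional model. We count them by adapting an argument of Evertse and Zannier [13] for unit equations over function fields. We then show that neither a null effect nor collapsibility guarantees consistency, whatever residuals are used. Finally we give a repair, which in its simplest form lets the first-stage intercept drift linearly in time.

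Section 2 treats right-censored data and Section 3 treats competing risks. Section 4 computes the bias in an example, and Section 5 is a discussion. Proofs and regularity conditions are in the Appendix.

## 2 Additive hazards model for survival data

Let $T$ and $C$ be the failure and censoring times, followed on $[0,\tau]$. Put $T^*=\min(T,C,\tau)$, $Y(t)=1\{T^*\ge t\}$ and $N(t)=1\{T\le t\wedge C\}$. Let $X_e$ be the exposure, and let $Z=(X_I,X_o)$ collect the instrument and the observed covariates. With $U$ the unmeasured confounders, assume

$$\lambda(t\mid X_e,Z,U)=\lambda_0(t)+\beta_eX_e+\beta_o^\top X_o+X_u(t),\qquad U\text{ independent of }Z,\tag{1}$$

where $X_u(t)$ is a function of $(t,U)$. The structural model of [6] is the case of time-constant $X_u$. If $U$ is independent of $X_I$ only given $X_o$, Theorems 1 and 2 apply within each stratum of $X_o$.

Write $p(x\mid z)=P(X_e=x\mid Z=z)$. For a binary exposure, write $p(z)=p(1\mid z)$ and $\Delta=X_e-p(Z)$. By Proposition 2 in the Appendix, the observable cumulative hazard is

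$$\Lambda(t\mid x,z)=\bar\Lambda_0(t)+(\beta_ex+\beta_o^\top x_o)t+H(t\mid x,z),\tag{2}$$

where

$$\sum_x p(x\mid z)\,e^{-H(t\mid x,z)}=1,\qquad 0\le t\le\tau.\tag{3}$$

We call the vector of functions $\{H(\cdot\mid x,z)\}_x$ the *confounding profile* at $z$. We say there is *no confounding* if it vanishes for almost every $z$. In that case the ordinary additive regression on $(X_e,X_o)$ is already correct.

A vector $W=(W_1,\dots,W_r)$ of functions of $(X_e,Z)$ is called *exact* if

$$\lambda(t\mid X_e,Z)=a_0(t)+\beta_eX_e+\beta_o^\top X_o+\sum_{j=1}^r a_j(t)W_j\tag{4}$$

for some integrable $a_0,\dots,a_r$. The functions $W_j$ are arbitrary and may depend on the true distribution. The second stage of [6] asserts that $W=\Delta$ is exact, with a constant coefficient $\rho_0$.

**Theorem 1.** *Assume (1) and Condition 1. Let $X_e$ take $m$ values, each with positive probability given $Z$. Suppose that some $W$ of length $r$ is exact.*

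*(a) Outside a null set of $z$, the confounding profile takes at most $B_m^{mr}$ values, where $B_m=2^{m-4}(m^2+5m+2)$. For a binary exposure the bound is $16^r$.*

*(b) If $P\{\sum_x b_x\,p(x\mid Z)=0\}=0$ for every nonzero $b\in\mathbb R^m$, there is no confounding. For a binary exposure this condition says that the distribution of $p(Z)$ has no atoms.*

*Remark 1.* A second stage that fits the data with non-causal coefficients is also covered, since $X_e$ and $X_o$ can be added to $W$. So is a Cox second stage, since its relative risk can serve as one $W_j$. The restriction on the exposure matters. In a location-shift model with $(\Delta,U)$ independent of $Z$, the raw residual can be exact [2].

Call $W$ *centred* if $E(W\mid Z)=0$. Raw, Pearson and generalized residuals are centred, as are their products with functions of $Z$. For these the count is sharp.

**Theorem 2.** *Assume (1) and Condition 1, with $X_e$ binary and $0<p(Z)<1$. Suppose there is confounding and a centred $W$ of length $r$ is exact. Then $\operatorname{Var}(X_e\mid Z)$ takes at most $r$ values. Moreover:*

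- *if $W=\Delta$, then $p(Z)$ is constant;*
- *if $W=(\Delta,X_I\Delta)$ with scalar $X_I$, then $p(Z)$ is constant or $X_I$ takes at most two values.*

*Conversely, take any law of $(X_e,Z)$ under which $\operatorname{Var}(X_e\mid Z)$ takes $r$ values, all positive. It is the margin of a confounded law that satisfies (1) and has an exact centred $W$ of length $r$.*

*Remark 2.* For a binary exposure and a relevant instrument, the assumptions of [6] therefore force $\rho_0=0$. The contradiction disappears if independence is weakened to mean independence of $X_u$ and $Z$. However, when $\beta_e=0$ and $\beta_o=0$ that model makes survival given $Z$ proportional to $E(e^{-\rho_0t\Delta}\mid Z)$. The instrument would then predict survival although the exposure has no effect, which a valid randomized instrument cannot do.

A misspecified regression might still estimate one coefficient correctly. The next result shows that this cannot be guaranteed, even with a binary instrument. Here $W$ denotes all second-stage regressors other than $X_e$, and it may be replaced by a uniformly consistent first-stage estimate.

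**Theorem 3.** *Fix a law of $(X_e,Z)$ with $X_e$ binary and $0<p(Z)<1$. Fix a bounded $W$ such that $D=(X_e,W^\top)^\top$ has nonsingular covariance. Let $C$ be independent of all other variables, with $P(C\ge\tau)>0$. Then there is a law satisfying (1), with the given margin for $(X_e,Z)$, such that:*

- *$\beta_e=0$, $\beta_o=0$, and $X_u$ is two-valued and constant in time;*
- *the coefficient of $X_e$ converges in probability to a nonzero limit, both in the Lin–Ying additive regression [14] on $D$ and in the Cox regression on $D$.*

*If $W$ depends on $Z$ only through $p(Z)$, the law can be chosen to have no defiers.*

Under this law, any Wald test whose standard error tends to zero rejects the true null hypothesis with probability tending to one.

Time-dependent residuals escape these results. For a binary exposure, let $R(t,z)=H(t\mid1,z)-H(t\mid0,z)$ and $\rho(t,z)=\partial_tR(t,z)$. Thus $\rho$ is the part of the hazard difference that is due to confounding. Proposition 2 shows that (1) alone implies

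$$\lambda(t\mid X_e,Z)=\bar\lambda_0(t)+\beta_eX_e+\beta_o^\top X_o+\rho(t,Z)\{X_e-p_t(Z)\},\tag{5}$$

$$\operatorname{logit}p_t(z)=\operatorname{logit}p(z)-\int_0^t\rho(s,z)\,ds.\tag{6}$$

Here $p_t$ is the propensity score among subjects who would survive to $t$ if unexposed. By Proposition 3, every smooth $\rho$ is compatible with (1) and with every first stage. This is a continuous-time version of the selection-bias parametrizations of Robins and Rotnitzky [15] and Tchetgen Tchetgen [16] for a single outcome.

For estimation, take $p(Z)=\operatorname{expit}(\alpha^\top\tilde X)$ with $\tilde X=(1,Z^\top)^\top$, and $\rho(t,z)=\gamma^\top V(t,z)$ for a chosen vector of functions $V$. With $\theta=(\beta_e,\beta_o^\top,\gamma^\top)^\top$, let $\mu_i(t;\theta,\alpha)$ be the right side of (5) for subject $i$, without $\bar\lambda_0$. A bar over a subject-level quantity denotes its average over the risk set at $t$. The first stage gives the maximum likelihood estimator $\hat\alpha$. The second stage takes $\hat\theta$ to minimize $L_n(\theta,\hat\alpha)$, where

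$$L_n(\theta,\alpha)=\frac1n\sum_{i=1}^n\int_0^\tau(\mu_i-\bar\mu)\Big\{\tfrac12Y_i(\mu_i-\bar\mu)\,dt-dN_i\Big\}.\tag{7}$$

This is the least-squares criterion behind the Lin–Ying estimator [17]. It is quadratic in $(\beta_e,\beta_o)$, so only $\gamma$ needs a numerical search.

**Theorem 4.** *Under (1) and Conditions 1–4, $\hat\theta$ is consistent for the true value $\theta_T$, and $\sqrt n(\hat\theta-\theta_T)$ is asymptotically normal with mean zero. Its covariance is consistently estimated by $\hat\Omega^{-1}(\hat\Sigma+\hat\Psi\hat\Theta\hat\Psi^\top)\hat\Omega^{-1}$, where*

$$\hat\Omega=\frac1n\sum_i\int_0^\tau Y_i(g_i-\bar g)^{\otimes2}dt,\qquad\hat\Sigma=\frac1n\sum_i\int_0^\tau(g_i-\bar g)^{\otimes2}dN_i,$$

$$\hat\Psi=\frac1n\sum_i\int_0^\tau Y_i(g_i-\bar g)(\partial_\alpha\mu_i)^\top dt.$$

*Here $g_i=\partial_\theta\mu_i$, derivatives are evaluated at $(\hat\theta,\hat\alpha)$, and $\hat\Theta$ is the usual estimate of the covariance of $\sqrt n(\hat\alpha-\alpha_T)$.*

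*Remark 3.* Suppose $X_u=\rho_0\Delta+\epsilon$ as in [6], but require only that $\epsilon$ be independent of $X_e$ given $Z$. Then $\rho\equiv\rho_0$, so $V=1$ is correct and the residual to include is

$$X_e-\operatorname{expit}(\alpha^\top\tilde X-\rho_0t).$$

This model has the same parameters as that of [6]. Deleting the term $\rho_0t$ from (7) gives back their estimator.

## 3 Competing risks

Let $J$ be the cause of failure, with cause 1 of interest. Define $T^\dagger=T$ if $J=1$, and $T^\dagger=\infty$ otherwise. The hazard of $T^\dagger$ is the subdistribution hazard [18], and as in [4, 6] we suppose that it satisfies (1) on $[0,\tau]$.

Let $C$ be independent of all other variables, with $G(t)=P(C\ge t)$, and let $P(T^*=\tau)>0$. In this section $N_i(t)=1\{T_i^\dagger\le t\}$ and $Y_i(t)=1\{T_i^\dagger\ge t\}$. The *weighted version* of an estimator multiplies $Y_i$ and $dN_i$ by

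$$\hat w_i(t)=1\{C_i\ge T_i\wedge t\}\,\hat G(t)/\hat G(T_i^*\wedge t),$$

where $\hat G$ is the Kaplan–Meier estimator.

**Theorem 5.** *In this setting:*

*(a) Theorems 1 and 2 hold for the subdistribution hazard.*

*(b) Theorem 3 holds for the weighted additive estimator and for the Fine–Gray estimator.*

*(c) Under Conditions 1–3, the weighted version of $\hat\theta$ is consistent. If $C$ is known for every subject, as under administrative censoring, and the weights $1\{C_i\ge t\}$ are used, then all of Theorem 4 holds.*

## 4 Numerical illustration

Consider a randomized binary instrument with no covariates, no defiers and no exposure effect. Let $\kappa$ be the limit of the coefficient of $X_e$ in the additive regression on $(X_e,X_I)$. This is the confounding bias of an as-treated analysis. Proposition 4 shows that ordinary 2SRI converges to

$$\beta_e^*=\kappa(1-b),\qquad b=E(T^*\mid\text{complier})/E(T^*).\tag{8}$$

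Thus 2SRI removes the bias only when compliers have the same mean follow-up as the whole cohort.

For example, take equal arms and no censoring before $\tau$. Let half the subjects be compliers with hazard 1, and half be never-takers with hazard 2. With $s=e^{-\tau}$ and $\ell=\log\{2/(1+s)\}/(1-s)$,

$$b=\frac4{3+s},\qquad\kappa=-\frac{2(1-\ell)}{2-\ell-b/2}.\tag{9}$$

**Table 1.** Large-sample limits computed from (8) and (9). The true effect is zero.

| $\tau$ | Event probability | As-treated | 2SRI |
|---|---|---|---|
| 0.06 | 8.6% | −1.000 | 0.015 |
| 0.5 | 51.3% | −0.998 | 0.109 |
| 1 | 74.8% | −0.991 | 0.186 |
| 3 | 97.4% | −0.966 | 0.301 |

Here 2SRI overcorrects, by a little when events are rare and by almost a third of the confounding bias when they are common. Model (5) holds exactly with $\rho\equiv-1$, taking $p_t=0$ in the control arm.

## 5 Discussion

A time-fixed residual describes selection into treatment at baseline. Confounding changes the composition of the risk set, and for a discrete exposure with a rich instrument no finite set of baseline regressors can follow that change. The obstruction uses the continuity of time. It does not arise for a single binary outcome.

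The resulting bias need not be large. In the SEER-Medicare cohort of [6] about 8.6% of patients died, and Table 1 shows that the bias can be small at that event rate. We have not reanalysed those data. The concern is greater for diseases with high mortality.

Theorem 4 needs a model for $\rho$, but it allows censoring to depend on the exposure and the instrument without a censoring model. The G-estimator of [9] needs no model for $\rho$, but it restricts the censoring. The two approaches are therefore complementary.

We have not derived the limiting distribution of $\hat\theta$ with Kaplan–Meier weights. We also do not know the best bound in Theorem 1(a). For a binary exposure it lies between $\binom{r+1}{3}$ (Remark 4) and $16^r$.

## 6 Appendix

### 6.1 Preparations

We use three standard facts.

- **(F1)** Analytic functions on an interval are linearly dependent if and only if their Wronskian vanishes identically.
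- **(F2)** The common zero set in $\mathbb C^\nu$ of any family of polynomials of degree at most $\delta$ has at most $\delta^\nu$ isolated points. This is Bézout's inequality [19].
- **(F3)** The common zero set of finitely many real-analytic functions on $\mathbb R^d$ is a countable union of connected analytic submanifolds [20, Section 2].

The combination of (F1) and (F2) in the next lemma follows [13], which treats powers of algebraic functions. We need general analytic exponents, so we give a full proof.

**Lemma 1.** *Let $\mathcal F$ be a real affine space of dimension $\nu\ge1$ whose elements are $h$-tuples $(f_1,\dots,f_h)$ of real-analytic functions on $(-1,1)$ vanishing at $0$. Call a tuple minimal if the $e^{f_k}$ are linearly independent and $\sum_kc_ke^{f_k}\equiv1$ with every $c_k\ne0$. Then $\mathcal F$ contains at most $\binom{h+1}{2}^\nu$ minimal tuples.*

*Proof.* Parametrize $\mathcal F$ affinely and injectively as $f_k(s;\xi)$, and extend to $\xi\in\mathbb C^\nu$. The extension is still injective. With $w_k=e^{f_k}$ we have $\partial_s^lw_k=w_kP_{lk}(s;\xi)$, where $P_{lk}$ is a polynomial in $\xi$ of degree at most $l$. Define

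$$Q=\det(P_{lk})_{1\le l\le h,\,1\le k\le h},\qquad Q_0=\det(P_{lk})_{0\le l\le h-1,\,1\le k\le h}.$$

Let $Q_k$ be $Q_0$ with column $k$ replaced by $(1,0,\dots,0)^\top$. Up to the factor $\prod_kw_k$, $Q$ is the Wronskian of $(1,w_1,\dots,w_h)$ and $Q_0$ is that of $(w_1,\dots,w_h)$.

The set $\mathcal Y=\{\xi:Q(s;\xi)=0\text{ for all }s\}$ is defined by polynomials of degree at most $\binom{h+1}2$, and it contains every minimal $\xi^*$. By (F2) it suffices to show that each such $\xi^*$ is isolated in $\mathcal Y$.

Suppose not. Then $\xi^*$ lies on an irreducible algebraic curve $\mathcal C\subset\mathcal Y$. If $\xi\in\mathcal Y$ and $Q_0(\cdot\,;\xi)\not\equiv0$, then (F1) gives $\sum_kc_k(\xi)w_k\equiv1$ for some constants $c_k(\xi)$. Differentiating $h-1$ times and applying Cramer's rule gives

$$c_k(\xi)\,w_k(s;\xi)\,Q_0(s;\xi)=Q_k(s;\xi).$$

Choose an interval on which $Q_0(\cdot\,;\xi^*)$ has no zero. No $Q_k(\cdot\,;\xi^*)$ has a zero there either, because $c_k(\xi^*)\neq0$. For $s,s'$ in this interval and all but finitely many $\xi\in\mathcal C$, it follows that

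$$\exp\{f_k(s;\xi)-f_k(s';\xi)\}=\frac{Q_k(s;\xi)\,Q_0(s';\xi)}{Q_0(s;\xi)\,Q_k(s';\xi)}.$$

Both the exponent and the right side are meromorphic functions on the compact Riemann surface of $\mathcal C$. A nonconstant exponent would have a pole, where the left side would have an essential singularity. So the exponent is constant on $\mathcal C$.

Hence, for $\xi\in\mathcal C$, each $f_k(\cdot\,;\xi)-f_k(\cdot\,;\xi^*)$ is constant on an interval. Being analytic and zero at $0$, it vanishes identically. This contradicts injectivity. ∎

The next result needs neither smoothness nor minimality. Positivity of the coefficients takes their place.

**Proposition 1.** *Let $\Gamma:[0,\tau]\to\mathbb R^d$ be continuous, with $v^\top\Gamma$ nonconstant for every $v\neq0$. Call $a=(a_1,\dots,a_m)\in(\mathbb R^d)^m$ balanced if $\sum_kc_k\exp\{a_k^\top\Gamma(t)\}\equiv1$ for some $c_1,\dots,c_m>0$. An affine subspace $\mathcal L$ of dimension $l$ contains at most $B_m^{\,l}$ balanced tuples.*

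*Proof.* We use induction on $l$, the case $l=0$ being trivial. Let $l\geq1$, and let $\mathcal B$ be any finite set of balanced tuples in $\mathcal L$. Choose a direction $(v_1,\dots,v_m)$ of $\mathcal L$ and an index $k_0$ with $v_{k_0}\ne0$.

The equations $\sum_kc_k(a)\exp(a_k^\top y)=1$, $a\in\mathcal B$, define a real-analytic set that contains $\Gamma([0,\tau])$. By continuity of $\Gamma$, the function $v_{k_0}^\top y$ takes uncountably many values on this set. By (F3) it is nonconstant on some connected analytic submanifold of the set. It is therefore nonconstant along some analytic arc $\zeta(s)$, $-1<s<1$, lying in the set. Put $f_k(s;a)=a_k^\top\{\zeta(s)-\zeta(0)\}$.

For $a\in\mathcal B$, consider the set of $c\ge0$ with $\sum_kc_ke^{f_k(\cdot;a)}\equiv1$. It is a closed convex subset of the unit simplex, and it contains a strictly positive point. So it has an extreme point with $c_{k_0}>0$. Let $I$ be the support of that point. The functions $e^{f_k}$, $k\in I$, are linearly independent, since otherwise the point could be perturbed in two opposite directions. Thus $(f_k(\cdot\,;a))_{k\in I}$ is minimal.

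For each $I\ni k_0$, the affine map $a\mapsto(f_k(\cdot\,;a))_{k\in I}$ on $\mathcal L$ has rank $\nu_I\ge1$. By Lemma 1 its image contains at most $\delta_I^{\nu_I}$ minimal tuples, where $\delta_I=\binom{|I|+1}2$. Its fibres are affine spaces of dimension $l-\nu_I$. Also,

$$\sum_{I\ni k_0}\delta_I=\sum_{h=1}^m\binom{m-1}{h-1}\binom{h+1}2=B_m.$$

The induction hypothesis now gives

$$|\mathcal B|\le\sum_{I\ni k_0}\delta_I^{\nu_I}B_m^{\,l-\nu_I}\le B_m^{\,l}\sum_{I\ni k_0}\frac{\delta_I}{B_m}=B_m^{\,l}.\qquad∎$$

For $0<q<1$ let $K_q(u)=qu+\log(1-q+qe^{-u})$. This function satisfies $K_q''>0$, $K_q(0)=K_q'(0)=0$ and $K_q(-u)=K_{1-q}(u)$. Let $\psi_q$ be its inverse on $[0,\infty)$.

**Lemma 2.** *The functions $\psi_q$, $0<q<1$, are linearly independent on every subinterval of $(0,\infty)$. Each map $t\mapsto\psi_q(t^2)$ is smooth on $[0,\infty)$.*

*Proof.* The $\psi_q$ are analytic on $(0,\infty)$, so a linear relation on a subinterval extends to the half-line. As $u\to\infty$,

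$$K_q(u)=qu+\log(1-q)+o(1),\qquad K_q'(u)\to q,\qquad K_q''(u)\sim\frac{q}{1-q}e^{-u}.$$

Since $\psi_q''=-\{K_q''/(K_q')^3\}\circ\psi_q$, we get $\psi_q''(y)\sim-c_qe^{-y/q}$ with $c_q>0$. These decay rates are distinct, which excludes a linear relation.

For the second claim, $u\mapsto\operatorname{sign}(u)\sqrt{K_q(u)}$ is an analytic bijection of $\mathbb R$ with positive derivative. Its inverse on $[0,\infty)$ is $\psi_q(t^2)$. ∎

### 6.2 Additive hazards model for survival data

**Condition 1.** The function $\lambda_0$ is integrable, $X_u$ is bounded below, and $E\int_0^\tau|X_u(t)|\,dt<\infty$.

**Proposition 2.** *Under (1) and Condition 1, equations (2) and (3) hold with $H$ absolutely continuous in $t$ and zero at $t=0$. For a binary exposure with $0<p(z)<1$, equations (5) and (6) hold, and*

$$H(t\mid x,z)=R(t,z)\{x-p(z)\}+K_{p(z)}\{R(t,z)\}.\tag{10}$$

*Proof.* Let $\omega(t)=\exp\{-\int_0^tX_u(s)\,ds\}$. Its conditional means are positive, and they are absolutely continuous by Fubini's theorem. Averaging the conditional survival function over $U$ gives (2), with

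$$\bar\Lambda_0(t)=\int_0^t\lambda_0(s)\,ds-\log E\omega(t),\qquad e^{-H(t\mid x,z)}=\frac{E\{\omega(t)\mid x,z\}}{E\omega(t)}.$$

Equation (3) is the statement $E\{\omega(t)\mid Z\}=E\omega(t)$. For a binary exposure it gives $H(t\mid0,z)=\log(1-p+pe^{-R})$, and hence (10). Differentiating (10) in $t$ gives (5) and (6). ∎

**Proposition 3.** *Let $0<p(z)<1$. Let $R(0,z)=0$, and let $R$ have two continuous derivatives in $t$, bounded uniformly in $(t,z)$. Then some law satisfying (1) and Condition 1 has this $p$ and this $R$.*

*Proof.* Dots denote time derivatives. Choose $c>\sup|\dot R|$ with $c^2>\sup(|\ddot R|+\dot R^2)$. Independently of $Z$, let $U=0$ with probability $1/2$, and otherwise let $U$ be exponential with rate $c$. Put $X_u(t)=2c\,1\{t\ge U\}$. With $p_t$ defined by (6), set

$$P(X_e=1\mid Z,U=u)=\begin{cases}p_0-\dot p_0/c,&u=0,\\ p_u-\ddot p_u/c^2,&0<u\le\tau,\\ p_\tau+\dot p_\tau/c,&u>\tau.\end{cases}$$

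These values lie in $(0,1)$, because $|\dot p_t|\le p_t(1-p_t)|\dot R|$ and $|\ddot p_t|\le p_t(1-p_t)(|\ddot R|+\dot R^2)$.

The function $c(p_u-\ddot p_u/c^2)e^{\pm cu}$ has antiderivative $\pm(p_u\mp\dot p_u/c)e^{\pm cu}$. Integrating over $U\le t$ and over $U>t$ therefore gives

$$E\{X_e\,\omega(t)\mid Z\}=\tfrac12(p_t-\dot p_t/c)e^{-ct}+\tfrac12(p_t+\dot p_t/c)e^{-ct}=p_te^{-ct}.$$

The same calculation with $p_t\equiv1$ gives $E\omega(t)=e^{-ct}$. So the propensity score is $p$, with $p\,e^{-H(t\mid1,z)}=p_t$ and $(1-p)e^{-H(t\mid0,z)}=1-p_t$. By (6) the contrast is $R$. Any $\lambda_0,\beta_e,\beta_o$ that keep the hazard nonnegative complete the law. ∎

*Proof of Theorem 1.* Integrating (4) and comparing with (2) gives

$$H(t\mid x,z)=A_0(t)+\sum_{j=1}^rA_j(t)W_j(x,z),\tag{11}$$

where the $A_j$ are continuous and vanish at $0$. If all are zero there is nothing to prove. Otherwise let the coordinates of $\Gamma$ be a basis of their span. Then $v^\top\Gamma$ is nonconstant for every $v\ne0$.

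Write $-H(t\mid x_k,z)=a_k(z)^\top\Gamma(t)$ for the $m$ exposure values $x_k$. By (11), the tuples $a(z)$ lie in an affine space of dimension at most $mr$. By (3), they are balanced for almost every $z$. Proposition 1 gives (a).

For (b), fix one of the finitely many nonzero profiles and a time $t$ at which it is nonzero. Every $z$ with that profile satisfies $\sum_xb_x\,p(x\mid z)=0$ for the same nonzero vector $b_x=e^{-H(t\mid x,z)}-1$. The profile therefore has probability zero. ∎

*Remark 4.* Take $0=b_0<b_1<\dots<b_r$. Give the instrument one level for each triple $i<j<k$, with

$$p=\frac{b_k-b_j}{b_k-b_i},\qquad e^{-H(t\mid1,z)}=\frac{1+b_it}{1+b_jt},\qquad e^{-H(t\mid0,z)}=\frac{1+b_kt}{1+b_jt}.$$

Then (3) holds, and Proposition 3 supplies a law with these $\binom{r+1}3$ distinct profiles. Equation (11) holds with $A_l(t)=\log(1+b_lt)$, so $r$ regressors are exact.

*Proof of Theorem 2.* A centred function of a binary exposure has the form $W_j=w_j(Z)\Delta$. Comparing (10) with (11) gives

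$$R(t,z)=\sum_{j=1}^rA_j(t)w_j(z),\qquad K_{p(z)}\{R(t,z)\}=A_0(t).$$

Because there is confounding, $A_0\not\equiv0$. Choose an interval on which $A_0$ is positive and nonconstant. On it each $R(\cdot,z)$ has a constant sign $\sigma(z)$, and

$$R(t,z)=\sigma(z)\,\psi_{q(z)}\{A_0(t)\},$$

where $q=p$ if $\sigma=1$, and $q=1-p$ otherwise. These functions lie in a space of dimension at most $r$. By Lemma 2, $q(Z)$ takes at most $r$ values, and so does $\operatorname{Var}(X_e\mid Z)=q(1-q)$. Lemma 2 also shows that $R(\cdot,z)$ on this interval determines $\sigma(z)$ and $q(z)$, and hence $p(z)$.

If $W=\Delta$, then $R$ does not depend on $z$, so $p$ is constant. If $W=(\Delta,X_I\Delta)$, then $R=A_1+x_IA_2$. When $A_2$ vanishes on the interval, $p$ is again constant. Otherwise, distinct values of $x_I$ give distinct collinear elements of a set $\{\pm\psi_{q_1}\circ A_0,\ \pm\psi_{q_2}\circ A_0\}$. No three elements of this set are collinear, so $X_I$ takes at most two values.

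For the converse, let $q=\min(p,1-p)$, with values $q_1,\dots,q_r$. Let $\sigma=1$ if $p\le1/2$, and $\sigma=-1$ otherwise. By Lemma 2, Proposition 3 applies to $R(t,z)=\sigma(z)\psi_{q(z)}(t^2)$. Equation (10) becomes $H=R\Delta+t^2$. Hence the regressors $W_j=\sigma(Z)1\{q(Z)=q_j\}\Delta$ are exact. ∎

From here on, let $y(t)=EY(t)$. The symbols $E_t$, $\operatorname{Var}_t$ and $\operatorname{Cov}_t$ denote moments given $Y(t)=1$.

*Proof of Theorem 3.* Centre $D$, and let $\Sigma_D$ be its covariance. Let $f$ be the first component of $\Sigma_D^{-1}D$, so that $f$ is bounded and $E(fX_e)=1$. Put $\Pi v=D^\top\Sigma_D^{-1}E(Dv)$. Let $\mathcal H$ be the Hilbert space of square-integrable $v(X_e,Z)$ with $E(v\mid Z)=0$.

*Step 1: the forms $E(fv)$ and $E(fv\,\Pi v)$ do not both vanish on $\mathcal H$.* Suppose they do. The first then shows that $f$ is a function of $Z$, so multiplication by $f$ maps $\mathcal H$ into itself.

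Let $\tilde D=D-E(D\mid Z)$ and $Av=\tilde D^\top\Sigma_D^{-1}E(\tilde Dv)$. The operator $A$ is self-adjoint and positive semidefinite on $\mathcal H$. Its range is the span of the components of $\tilde D$, which include $\Delta$. The second form equals $\langle fv,Av\rangle$, so polarization gives

$$\langle fv,Aw\rangle+\langle fw,Av\rangle=0\qquad\text{for all }v,w\in\mathcal H.$$

Let $Aw=\eta w$ with $\eta>0$, and take $v=fw$. Then $\eta\|fw\|^2+\langle fw,A(fw)\rangle=0$, so $fw=0$. Such eigenvectors span the range of $A$, and hence $f\Delta=0$. Since $\Delta\ne0$ almost surely, $f=0$, which contradicts $E(fX_e)=1$.

Both forms are continuous and homogeneous. One of them is therefore nonzero at some $v=\phi(Z)\Delta$ with $|\phi|\le1$.

*Step 2: the law.* Let $U=\pm1$ with equal probability, independently of $Z$. For $0<\varepsilon<c$, set

$$P(X_e=1\mid Z,U)=p+U\phi\,p(1-p),\qquad\lambda(t\mid X_e,Z,U)=c+\varepsilon U.$$

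Given $U$, the law of $(X_e,Z)$ has density $1+Uv$ relative to the prescribed one. The margin of $(X_e,Z)$ is thus as required.

Let $s_t=\tanh(\varepsilon t)$ and $d=E(Dv)$. In the risk set $E_tU=-s_t$, and $(X_e,Z)$ has density $1-s_tv$. Hence

$$\operatorname{Cov}_t(D,\lambda)=\varepsilon(1-s_t^2)\,d,\qquad\operatorname{Var}_t(D)=\Sigma_D-s_tE(DD^\top v)-s_t^2\,dd^\top.$$

*Step 3: the limits.* By the law of large numbers, the Lin–Ying estimator converges to

$$\Big\{\int_0^\tau y\operatorname{Var}_t(D)\,dt\Big\}^{-1}\int_0^\tau y\operatorname{Cov}_t(D,\lambda)\,dt.$$

Let $\bar t$ be the mean of the density on $[0,\tau]$ proportional to $P(C\geq t)e^{-ct}$. As $\varepsilon\to0$, the first component of the limit is

$$\varepsilon E(fv)+\varepsilon^2\,\bar t\,E(fv\,\Pi v)+O(\varepsilon^3).\tag{12}$$

The Cox estimator converges to the maximizer of the strictly concave limit of its log partial likelihood [21]. This is the unique root $\vartheta$ of

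$$\int_0^\tau y\operatorname{Cov}_t(D,\lambda)\,dt=\int_0^\tau y\,E_t(\lambda)\left\{\frac{E_t(De^{\vartheta^\top D})}{E_t(e^{\vartheta^\top D})}-E_tD\right\}dt.$$

The implicit function theorem gives $\vartheta=O(\varepsilon)$. We have $E_t\lambda=c+O(\varepsilon^2)$, and the term in braces is $\operatorname{Var}_t(D)\vartheta+\frac12E\{D(\vartheta^\top D)^2\}+O(\varepsilon^3)$. So the first component of $\vartheta$ is

$$\frac\varepsilon cE(fv)+\frac{\varepsilon^2}{c^2}\Big[c\bar t\,E(fv\,\Pi v)-\tfrac12E\{f(\Pi v)^2\}\Big]+O(\varepsilon^3).\tag{13}$$

If $E(fv)\ne0$, both (12) and (13) are nonzero for small $\varepsilon$. Otherwise $E(fv\,\Pi v)\ne0$. The quantity $c\bar t$ is positive and tends to $0$ with $c$, so some $c$ makes the bracket in (13) nonzero. Both limits are then again nonzero for small $\varepsilon$.

*Step 4: no defiers.* If $W$ depends on $Z$ only through $p$, run Step 1 with $p(Z)$ in place of $Z$. By density we may take $\phi$ to be a polynomial in $p$. Scale it so that, in addition, $\phi(p)p(1-p)$ has Lipschitz constant at most 1. With an independent uniform variable $U'$, set $X_e=1\{U'\le p+U\phi(p)p(1-p)\}$. Every subject's exposure is then nondecreasing in $p$. ∎

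The remaining conditions are used only for estimation.

**Condition 2.** The vector $Z$ is bounded, the logistic model holds at $\alpha_T$, and $E\tilde X^{\otimes2}$ is nonsingular. The covariance matrix of $(p(Z),X_o)$ is nonsingular.

**Condition 3.** We have $\rho=\gamma_T^\top V$, where $V$ and $\partial_tV$ are bounded and continuous in $t$. If $b^\top V(\cdot,Z)\equiv0$ almost surely, then $b=0$. The minimization in (7) is over a compact set with $\theta_T$ in its interior.

**Condition 4.** The times $T$ and $C$ are independent given $(X_e,Z)$, and $P(T^*=\tau\mid X_e,Z)$ is bounded away from zero.

*Proof of Theorem 4.* The function $\mu$ and its parameter derivatives are bounded and Lipschitz in $(t,\theta,\alpha)$ on compact sets, and $Y$ is monotone. All the sample averages below therefore converge uniformly, by bracketing. In particular, $L_n(\theta,\hat\alpha)$ converges uniformly to a continuous $L(\theta)$, and (5) gives

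$$L(\theta)-L(\theta_T)=\tfrac12\int_0^\tau y(t)\operatorname{Var}_t\{\mu(t;\theta,\alpha_T)-\mu(t;\theta_T,\alpha_T)\}\,dt.$$

If this is zero, Condition 4 and continuity make the difference inside the variance nonrandom for every $t$. At $\alpha_T$ we have the two identities

$$E\{\mu(0;\theta)\mid Z\}=\beta_ep(Z)+\beta_o^\top X_o,\qquad\mu(t;\theta)\big|_{X_e=1}-\mu(t;\theta)\big|_{X_e=0}=\beta_e+\gamma^\top V(t,Z).\tag{14}$$

The first, with Condition 2, forces $(\beta_e,\beta_o)$ to equal its true value. The second, with Condition 3, then forces $\gamma=\gamma_T$. So $\theta_T$ is the unique minimizer of $L$, and $\hat\theta$ is consistent.

Let $\Omega=\int_0^\tau y\operatorname{Var}_t(g)\,dt$. If $b^\top\Omega b=0$, then $b^\top g(t)$ is nonrandom for every $t$. Differentiating (14) in the direction $b$ and repeating the argument gives $b=0$. Thus $\Omega$ is nonsingular.

The score is

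$$S_n=-\partial_\theta L_n=\frac1n\sum_i\int_0^\tau(g_i-\bar g)(dN_i-Y_i\mu_i\,dt).$$

Because $\sum_iY_i(g_i-\bar g)=0$, at the true parameters it equals $n^{-1}\sum_i\int(g_i-\bar g)\,dM_i$, where $M_i$ is the counting-process martingale. The process $\bar g-E_tg$ is predictable and bounded, and it tends uniformly to zero in probability. By the martingale isometry, replacing $\bar g$ by $E_tg$ changes $\sqrt nS_n$ by $o_p(1)$.

When $S_n$ is differentiated, the terms containing second derivatives of $\mu$ are martingale averages at the true parameters, so they tend to zero. Hence $\partial_\theta S_n\to-\Omega$ and $\partial_\alpha S_n\to-\Psi$ along any consistent sequence, where $\Psi=\int_0^\tau y\operatorname{Cov}_t(g,\partial_\alpha\mu)\,dt$. Expanding $S_n(\hat\theta,\hat\alpha)=0$ gives

$$\sqrt n(\hat\theta-\theta_T)=\Omega^{-1}\Big\{\frac1{\sqrt n}\sum_i\int_0^\tau(g_i-E_tg)\,dM_i-\Psi\sqrt n(\hat\alpha-\alpha_T)\Big\}+o_p(1).$$

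Each martingale integral has mean zero given $(X_{ei},Z_i)$, while the influence function of $\hat\alpha$ depends only on $(X_{ei},Z_i)$. The two contributions are therefore uncorrelated. The central limit theorem gives the stated limit, and the uniform convergence above gives consistency of the variance estimator. ∎

**Proposition 4.** *Let $X_I$ be binary and relevant, with no covariates and no defiers. Suppose the exposure has no effect, so that $X_I$ is independent of the pair consisting of $T$ and the compliance type. Let $C$ be independent of all other variables, and let the limiting design matrix be nonsingular. Then 2SRI with $W=\Delta$ converges to (8).*

*Proof.* Write the limiting fit as $\beta_e^*X_e+\rho^*\Delta=\kappa X_e-\rho^*p$, where $\kappa=\beta_e^*+\rho^*$. The normal equation for the regressor $p$ is

$$\int_0^\tau y\,\{\operatorname{Cov}_t(p,\lambda)-\kappa\operatorname{Cov}_t(p,X_e)+\rho^*\operatorname{Var}_t(p)\}\,dt=0.$$

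Independence of $X_I$ and $(T,C)$ gives $\operatorname{Cov}_t(p,\lambda)=0$ and $\int y\operatorname{Var}_t(p)\,dt=\operatorname{Var}(p)E(T^*)$. With no defiers it also gives

$$\int_0^\tau y\operatorname{Cov}_t(p,X_e)\,dt=\operatorname{Cov}(p,X_eT^*)=\operatorname{Var}(p)\,E(T^*\mid\text{complier}).$$

Hence $\rho^*=\kappa b$, which is (8). ∎

In the example of Section 4, $y(t)=(e^{-t}+e^{-2t})/2$ and the share of compliers among survivors is $\pi_t=\operatorname{expit}(t)$. Thus $\operatorname{Var}_t(X_I)=1/4$, and

$$\operatorname{Cov}_t(X_e,X_I)=\frac{\pi_t}{4},\qquad\operatorname{Var}_t(X_e)=\frac{\pi_t}{2}-\frac{\pi_t^2}{4},\qquad\operatorname{Cov}_t(X_e,\lambda)=-\frac{\pi_t(1-\pi_t)}{2}.$$

The integrals of $y$, $y\pi_t$ and $y\pi_t^2$ over $[0,\tau]$ are $(1-s)(3+s)/4$, $(1-s)/2$ and $\ell(1-s)/2$. Substituting these into the two normal equations gives (9).

### 6.3 Competing risks

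*Proof of Theorem 5.* The proofs of Theorems 1 and 2 use only the survival function on $[0,\tau]$, so they apply to $T^\dagger$. Each law constructed in Section 6.2 can be made into a competing risks law. Assign the failures up to $\tau$ to cause 1, and give each remaining subject a competing event before $\tau$ with probability $1/2$. This proves (a).

Since $P(T^*=\tau)>0$, $\hat G$ is uniformly consistent on $[0,\tau]$ and $G(\tau)>0$. We may therefore replace $\hat w_i$ by the bounded weight $w_i$ computed from $G$, with uniform error $o_p(1)$. Independence of $C$ gives $E\{w(t)\mid T,J,X_e,Z\}=G(t)$. Every weighted average consequently has the same limit as the unweighted average for $T^\dagger$ censored by $C$.

The convergence is uniform in $t$, because

$$w(t)Y(t)=1\{T^*\ge t\}+G(t)\,\frac{1\{T<t,\ T\le C,\ J\ne1\}}{G(T)}$$

is built from bounded monotone processes. So the least-squares criteria and the log partial likelihood have the same limits as in Section 6.2. Condition 4 holds for $T^\dagger$, because $\mu$ is bounded and $G(\tau)>0$. This proves (b) and the consistency statement in (c).

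Finally, if $C$ is always known, the weights $1\{C_i\ge t\}$ give ordinary right-censored observations of $T^\dagger$, and Theorem 4 applies directly. ∎
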